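# The Rank-Sparsity Boundary of Completely Positive Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Li found numerically that completely positive factorization (CPF) of a random matrix $BB^T$ is hardest near a curve in the plane of rank and sparsity, and left the theory of this curve open. We prove that the set of factorizations has a sharp phase transition. Let $B$ be an $n\times r$ random nonnegative matrix with a fraction $s$ of zeros, where $r\to\infty$ and $r=o(n)$. The boundary is $sn=r$, whatever the column norms are. On the dense side there is a continuum of entrywise positive factors with $r$ columns. On the sparse side the planted factor is isolated and, under a tail condition, unique among factors with any number of columns. We also find the exact limits of the two margins that measure the conditioning of the linearized problem. They decrease to zero as the boundary is approached from either side.

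## 1 Introduction

A CPF of a matrix $A$ is a representation $A=WW^T$ with $W\ge0$. Following [1], we call it *strict* if $W$ has the least possible number of columns, and *weak* if it has more. Alternating projections [2, 3] and the exterior point method [1] search for a CPF by rotating an arbitrary symmetric factor into the nonnegative orthant.

In experiments with random factors, Zhang and Li saw that the difficulty of this search is monotone neither in the rank nor in the sparsity. It peaks along a curve [1, Phenomenon B]. They asked whether such a boundary can be established and characterized, and also how a weak CPF can be turned into a strict one.

Earlier work on the solution set gives deterministic conditions. Huang, Sidiropoulos and Swami [2] proved uniqueness under the sufficiently scattered condition, which is NP-hard to check; see also [5]. For random factors, an empirical rule says that $r-1$ zeros per column suffice [4]. Krone and Kubjas [6] showed that infinitesimal rigidity requires more than $r(r-1)/2$ zeros in total. They suggested that global uniqueness of nonnegative factorizations calls for an analogue of the stress matrix of rigidity theory. Shaked-Monderer [7] characterized uniqueness when the graph of $A$ is triangle free. Closest in spirit is Elser [8], who used a heuristic count of the inequalities imposed by zeros to design hard nonsymmetric instances.

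In our problem about $snr$ inequalities act on about $r^2/2$ rotation parameters. The factor two of Wendel [9] and Cover [10] then predicts a transition at $sn=r$. Their theorem does not apply here. The inequalities have no sign symmetry, each row of $B$ enters about $sr$ of them, and a linearization says nothing about distant factorizations.

In this paper we prove the prediction, both locally and globally. We construct approximate primal and dual solutions by comparison with a Gaussian problem, and then correct them to exact solutions. The exact dual solution yields a quadratic form that certifies global uniqueness.

Several ideas are borrowed. The formula for the primal margin is Gardner's [11], and perceptrons with symmetry constraints were studied by the replica method in [12]. The use of Gordon's inequality for such formulas follows Stojnic [13]. Our replacement argument for soft minima is of the kind used in [16]. The staged correction with unused columns adapts an idea of Kim and Roche [17].

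Section 2 states the results, and Section 3 constructs the approximate solutions. Sections 4 and 5 treat the two sides of the boundary. Section 6 compares the results with earlier findings. Technical lemmas are proved in the appendices.

## 2 The rank-sparsity boundary

### 2.1 The random model

Throughout, $n\to\infty$, $r\to\infty$ and $r/n\to0$. We write "whp" for "with probability tending to one". The entries of $B\in\mathbb R^{n\times r}$ are independent, with a common law $\nu_n$ on $[0,1]$ of mean $\mu_n$. The sparsity is $s=\nu_n(\{0\})$. We assume that $\nu_n$ converges weakly to a law $\nu$ with mean $\mu$ and variance $\tau^2>0$. The matrix to be factorized is
$$A=(BD)(BD)^T,$$
where $D$ is any positive diagonal matrix, possibly depending on $B$.

Global uniqueness uses the following tail condition.

**(T)** $0\in\operatorname{supp}\nu$, $\max\operatorname{supp}\nu\ge2\mu$, and $\frac nr\,\mathbb P(B_{11}\ge2\mu_n-h_n)\to\infty$ for some $h_n=o(r^{-1/2})$.

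The last requirement is automatic if $\max\operatorname{supp}\nu>2\mu$. The test matrices of [1] correspond to uniform entries on $(0,1)$, with those below $s$ set to zero. They satisfy (T) whenever $r=o(n^{2/3})$, with $h_n=r^{1/4}n^{-1/2}$.

Some condition on the upper tail is needed. Suppose that $D=I$, $\log n=o(r)$, and $\nu_n$ is supported in $[0,2\mu-c]$. Then $\frac2r\mathbf1\mathbf1^T-I$ is orthogonal, and by Hoeffding's inequality $B(\frac2r\mathbf1\mathbf1^T-I)$ is whp an entrywise positive factor of $A$.

### 2.2 Flexes, stresses and the main results

Let $Z$ denote both the set of zero positions of $B$ and its indicator matrix. A *flex* is a skew-symmetric matrix $K$ with $BK\ge0$ on $Z$. A *stress* is a matrix $Y\ge0$ supported on $Z$ such that $B^TY$ is symmetric. For every stress $Y$ and every skew-symmetric $K$,
$$\langle Y,BK\rangle=\langle B^TY,K\rangle=0.\tag{1}$$
By [1, Appendix A], the orthogonal group meets the cone $\{Q:BDQ\ge0\}$ transversally at $I$ exactly when no stress has $B^TY\ne0$. We then call $BD$ *transversal*. This is the standard hypothesis for local linear convergence of alternating projections.

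**Theorem 1.** *The rank and the cp-rank of $A$ equal $r$ whp.*

*(a) If $\limsup sn/r<1$, then whp $BD$ is transversal and $A$ has an entrywise positive factor with $r$ columns. In particular, its strict factors contain a manifold of dimension $r(r-1)/2$.*

*(b) If $\liminf sn/r>1$, then whp $BD$ is an isolated strict factor and is not transversal. If (T) also holds, then whp every column of every nonnegative factor of $A$, of any width, is a multiple of a column of $B$.*

Thus, under (T), the strict CPF is unique up to permutation on the sparse side. Every weak CPF becomes this strict CPF when parallel columns are merged.

The conditioning of the linearized problem is measured by the margins
$$\gamma(B)=\max\{\min_Z(BK)_{ij}:K^T=-K,\ \|K\|_F^2\le r\},$$
$$\omega(B)=\max\{\min_ZY_{ij}:Y\text{ is a stress},\ \|Y\|_F^2\le|Z|\}.$$
By (1), at most one of them is positive. Let $g$ denote a standard normal variable.

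**Theorem 2.** *Let $sn/r\to\alpha\in(0,\infty)$.*

*(a) If $\alpha<1$, then $\gamma(B)\to\tau\kappa$ in probability, where $\kappa>0$ solves*
$$2\alpha\,\mathbb E(\kappa+g)_+^2=1.$$

*(b) If $\alpha>1$, then $\omega(B)\to b/\rho$ in probability, where $b,\rho>0$ solve*
$$\rho^2=\mathbb E\max(b,g)^2=2\alpha\,\mathbb P(g>b)^2.$$

Both limits decrease monotonically as $\alpha$ approaches $1$. To first order they equal $\tau\sqrt{\pi/8}\,(1-\alpha)$ and $\frac{\sqrt\pi}2(\alpha-1)$. Hence the reciprocal margin diverges like $|\alpha-1|^{-1}$ on both sides.

### 2.3 Reductions and basic estimates

It suffices to treat $sn/r\to\alpha\in(0,\infty)\setminus\{1\}$. For Theorem 1(a) we shall find a flex that is positive on $Z$. This property survives the deletion of rows, so we may append rows until $sn/r\to\alpha<1$; the case $s=0$ is trivial. For Theorem 1(b), fix $1<\alpha<\liminf sn/r$ and keep each position in $Z$ independently with probability $\alpha r/(sn)$. A stress on the smaller set is still a stress.

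We may therefore write $B_{ij}=(1-Z_{ij})V_{ij}$. Here $Z$ and $V$ are independent matrices with i.i.d. entries, $Z_{ij}$ is Bernoulli($s$), $sn/r\to\alpha$, and the law of $V_{ij}$ tends to $\nu$. We rescale so that $V_{ij}$ has variance one. The entries remain bounded, and now $\tau=1$. Put
$$m=\lfloor sn\rfloor,\quad N=mr,\quad p=\frac1{2\alpha},\quad X=B-\mu_n\mathbf1\mathbf1^T,\quad\xi=V-\mathbb EV.$$

We write $M_j$ for the $j$-th column of a matrix $M$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the spectral norm. Also $\operatorname{skew}M=(M-M^T)/2$ and $\operatorname{sym}M=(M+M^T)/2$. The positive constants $c,C$ do not depend on $n$.

Identify $Z_j$ with $\{i:Z_{ij}=1\}$. The *block* $X^{(j)}$ consists of the rows of $X$ indexed by $Z_j$, so its $j$-th column is $-\mu_n\mathbf1$. Let $\tilde X^{(j)}$ consist of the same rows of $\xi$, with the $j$-th column replaced by $-\mu_n\mathbf1$.

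A $k\times l$ matrix $G$ with independent centered entries of subgaussian norm at most $\sigma$ satisfies [18, Theorem 4.4.5]
$$\mathbb P\big(\|G\|>C\sigma(\sqrt k+\sqrt l+t)\big)\le2e^{-t^2}.\tag{2}$$
The next two lemmas are proved in Appendix A.

**Lemma 1.** *Whp $B$ has rank $r$ and, uniformly in $j$,*
$$|Z_j|=m+o(r),\qquad\|X^{(j)}\|\le C\sqrt r,\qquad\|X^{(j)}-\tilde X^{(j)}\|=o(\sqrt r).$$
*If $\alpha>1$, then whp also $\|X^{(j)}v\|_1\ge cm|v|$ for all $j$ and all $v\in\mathbb R^r$.*

**Lemma 2.** *Let $G$ be as in (2), with $\sigma\le C$ and rows $x_i$. With probability at least $1-Ce^{-l}$, every matrix $U$ with $l$ columns and every $L\ge1$ satisfy*
$$\sum_{i:\,|Ux_i|>L\|U\|_F}|Ux_i|^2\le C\big(l+ke^{-cL^2}\big)\|U\|_F^2.$$

## 3 Approximate flexes and stresses

### 3.1 Three families of blocks

We compare three families $G^{(1)},\dots,G^{(r)}$. In each, the $j$-th column of $G^{(j)}$ is $-\mu_n\mathbf1$. The *true* blocks are the $X^{(j)}$. The *independent* blocks have $m$ rows each, and all their other entries are independent copies of $\xi_{11}$. The *Gaussian* blocks have standard normal entries instead.

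Call $\ell:\mathbb R\to[0,\infty)$ *admissible* if $\ell(0)\le C$ and $\sqrt{1+\ell}$ is $C$-Lipschitz. The *soft minimum* of a function $H$ on a finite set $\Theta$ is $-\beta^{-1}\log\sum_\theta e^{-\beta H(\theta)}$. It lies within $\beta^{-1}\log|\Theta|$ of $\min H$. Adding a term $\ell_\theta(\langle x,w_\theta\rangle)$ to $H$ increases the soft minimum by
$$f(x)=-\beta^{-1}\log\sum_\theta\pi_\theta e^{-\beta\ell_\theta(\langle x,w_\theta\rangle)},\tag{3}$$
where $\pi$ is the probability vector proportional to $e^{-\beta H}$.

**Lemma 3.** *Fix $\beta$, and consider all functions (3) with arbitrary finite probability vectors $\pi$, admissible $\ell_\theta$, and $|w_\theta|\le C$.*

*(a) Suppose that $\ell_\theta=\ell(\cdot+t_\theta)$ for one fixed $\ell$, with $|t_\theta|\le C$. Whp, uniformly in $f$, the average of $f$ over the rows of $\xi$ is within $o(1)$ of its expectation at a fresh row. This remains true, uniformly, when any $o(n)$ rows are omitted.*

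*(b) Suppose that $\max_\theta\|w_\theta\|_\infty\to0$. If $x$ has independent coordinates distributed as $\xi_{11}$ and $x'$ is standard Gaussian, then $\mathbb Ef(x)-\mathbb Ef(x')\to0$ uniformly in $f$.*

The next lemma removes the dependence between blocks. The reason it holds is that, given $\xi$, the blocks $\tilde X^{(j)}$ are independent samples from a population of $n\gg r$ rows.

**Lemma 4.** *Let $\ell$ be admissible or Lipschitz. Let $\mathcal K$ be a deterministic compact set of $r\times r$ matrices with all $|K_j|\le1$. Let $H_0$ be deterministic, with $|H_0(K)-H_0(K')|\le Cr\sum_j|K_j-K'_j|$. Put*
$$\mathrm{val}=\min_{K\in\mathcal K}\Big\{H_0(K)+\sum_{j}\sum_i\ell\big((G^{(j)}K_j)_i\big)\Big\}.$$
*Then whp $\mathrm{val}_{\rm true}=\mathbb E\,\mathrm{val}_{\rm independent}+o(r^2)$.*

Both lemmas are proved in Appendix B.

For Gaussian blocks we use Gordon's inequality [14] in the block form of [15, Lemma 1]. Let $K$, with zero diagonal, and $Y\in\mathbb R^{m\times r}$ range over compact sets, and let $\psi$ be continuous. Let $\zeta_j\in\mathbb R$, $g_j\in\mathbb R^m$ and the off-diagonal entries of $\Gamma\in\mathbb R^{r\times r}$ be independent standard Gaussians, with $\Gamma_{jj}=0$. Define
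$$\Phi=\sum_j\big(\langle Y_j,G^{(j)}K_j\rangle+\zeta_j|Y_j||K_j|\big)+\psi(K,Y),$$
$$\Psi=\sum_j\big(|Y_j|\langle\Gamma_j,K_j\rangle+|K_j|\langle g_j,Y_j\rangle\big)+\psi(K,Y).$$
Then, with either $K$ or $Y$ as the outer variable,
$$\mathbb P(\max\min\Phi>t)\le\mathbb P(\max\min\Psi>t).\tag{4}$$

### 3.2 Approximate flexes

**Proposition 1.** *Let $\ell$ be admissible, convex and piecewise quadratic. Let $w:\mathbb R\to\mathbb R$ be Lipschitz with $\mathbb Ew(g)^2<p$. Whp there is a skew-symmetric $K$ with $K\mathbf1=0$ and all $|K_j|\le1$ such that*
$$\sum_Z\ell\big((BK)_{ij}\big)\le N\,\mathbb E\,\ell(g+w(g))+o(r^2).$$

*Proof.* Let $\Lambda$ be a large constant. Let $\mathcal K$ be the set of skew-symmetric $K$ with $K\mathbf1=0$, $|K_j|\le1$ and $|K_{kj}|\le\Lambda/\sqrt r$. On $\mathcal K$ we have $BK=XK$. Take $H_0=0$.

Lemma 4 replaces the true blocks by independent ones. Lemma 3(b), applied to one row at a time in the soft minimum over a net as in Appendix B, replaces these by Gaussian ones. Since $0\le\mathrm{val}\le N\ell(0)$ for Gaussian blocks, it suffices to prove the bound whp for them.

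Write $\ell(z)=\max_y(yz-\ell^*(y))$. Whp the maximizers satisfy $|Y_j|\le C\sqrt r$ for all $K\in\mathcal K$, and we restrict $Y$ accordingly. Take $\psi=-\sum\ell^*(Y_{ij})$, with the entries of $Y$ in the closed domain of $\ell^*$. By the minimax theorem, whp
$$\mathrm{val}=\max_Y\min_K\Phi+O(r^{3/2}),$$
the error coming from the $\zeta_j$. By (4), it remains to bound $\max_Y\Psi$ at one $K$.

Clip the entries of $(\Gamma^T-\Gamma)/\sqrt2$ at $\pm\Lambda/2$. Multiply on both sides by $I-\mathbf1\mathbf1^T/r$, which whp changes every entry by $o(1)$. Then divide by the largest column norm. Whp the result $K$ lies in $\mathcal K$ and, uniformly in $j$,
$$|K_j|=1-o(1),\qquad-\langle\Gamma_j,K_j\rangle=(1-\varepsilon_\Lambda+o(1))\sqrt{r/2},$$
where $\varepsilon_\Lambda\to0$ as $\Lambda\to\infty$.

Put $z_j=g_j+w(g_j)$, with $w$ acting entrywise. Since $mp\sim r/2$, for large $\Lambda$ we have whp
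$$\big||K_j|g_j-z_j\big|\le-\langle\Gamma_j,K_j\rangle\quad\text{for all }j.$$
Hence $\Psi\le\sum_j\langle z_j,Y_j\rangle-\sum\ell^*(Y_{ij})\le\sum\ell(z_{ij})$ for every $Y$. The law of large numbers completes the proof. $\square$

### 3.3 Approximate stresses

Global uniqueness needs more than symmetry of $B^TY$. We must also control its spectral norm and its entries.

**Proposition 2.** *Let $\varphi:\mathbb R\to[a_0,a_1]$ be nondecreasing, with $a_0>0$. Put*
$$\bar y=\mathbb E\varphi(g),\qquad\|\varphi\|^2=\mathbb E\varphi(g)^2,\qquad d=\big(\sqrt p\,\|\varphi\|-\mathbb Eg\varphi(g)\big)_+.$$
*For each $\eta>0$, whp there are $Y$ supported on $Z$ and $S$ with zero diagonal such that:*

1. *$Y\ge a_0-\eta$ on $Z$, $\|Y\|_F^2\le N(\|\varphi\|^2+\eta)$, and every column of $Y$ sums to $m\bar y$;*
2. *$\|S\|=O(1)$, $\max|S_{kj}|=o(1)$, and $\|\operatorname{skew}S\|_F\le d\sqrt r$;*
3. *every column of $B^TY/m-\mu_n\bar y(\mathbf1\mathbf1^T-I)-S$ has norm at most $\eta$.*

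*Proof.* Let $\Lambda$ be large and $\varepsilon=\Lambda^{-8}$. The displayed constants in this proof do not depend on $\Lambda$. For any family of blocks, let $P(Y)$ be the matrix with columns
$$P(Y)_j=G^{(j)T}Y_j/m+\mu_n\bar ye_j.$$
Define the convex sets
$$\mathcal S_0=\{S:S_{jj}=0,\ |S_{kj}|\le\Lambda/\sqrt r,\ \|\operatorname{skew}S\|_F\le d\sqrt r\},\qquad\mathcal S=\{S\in\mathcal S_0:\|S\|\le C_0\Lambda\},$$
where $C_0$ is a large absolute constant. Let $\mathcal Y$ be the set of $Y\in[a_0,a_1]^{m\times r}$ whose columns have mean within $r^{-1/4}$ of $\bar y$ and mean square at most $\|\varphi\|^2+r^{-1/4}$.

*Step 1: Gaussian blocks.* We claim that whp
$$\min_{Y\in\mathcal Y,\,S\in\mathcal S}\|P(Y)-S\|_F\le\varepsilon^2\sqrt r.\tag{5}$$
First use $\mathcal S_0$ in place of $\mathcal S$. The diagonal contributes $o(\sqrt r)$. By the minimax theorem, the minimum for the off-diagonal part equals
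$$\max_{\|K\|_F\le1,\ K_{jj}=0}\ \min_{Y,S}\Big\{\frac1m\sum_j\langle Y_j,G^{(j)}K_j\rangle-\langle K,S\rangle\Big\}.$$
Apply (4) with $\psi=-m\max_{S\in\mathcal S_0}\langle K,S\rangle$. The terms $\zeta_j$ contribute $O(1)$ to $\Phi/m$.

In $\Psi$ choose $Y_j=\varphi(-g_j)$, which whp gives a point of $\mathcal Y$. Put $\Gamma'=\|\varphi\|\Gamma/\sqrt m$ and $\vartheta=d/(\sqrt p\|\varphi\|)\in[0,1]$. Whp all columns of $\operatorname{skew}\Gamma'$ have norm $\sqrt p\|\varphi\|+o(1)$. Clip the entries of $\operatorname{sym}\Gamma'+\vartheta\operatorname{skew}\Gamma'$ at $\pm\Lambda/\sqrt r$. Clipping does not increase the norm of the skew part, so after multiplication by $1-o(1)$ we obtain an $S\in\mathcal S_0$. Whp, for all $K$, these choices give
$$\Psi/m\le\big((1-\vartheta)\sqrt p\|\varphi\|-\mathbb Eg\varphi(g)\big)\sum_j|K_j|+\big(Ce^{-c\Lambda^2}+o(1)\big)\sqrt r.$$
The first coefficient is nonpositive. This proves (5) for $\mathcal S_0$.

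Let $(Y^*,S^*)$ be the minimizer of least norm over $\mathcal Y\times\mathcal S_0$. For $j\ne k$, negate column $k$ of $G^{(j)}$ and column $j$ of $G^{(k)}$. This preserves the law of the blocks, negates $S^*_{kj}$ and $S^*_{jk}$, and leaves the rest of the minimizer unchanged. So the law of $S^*$ is invariant under independent sign changes of these pairs. Applying (2) to its two triangular parts gives $\|S^*\|\le C_0\Lambda$ whp. This proves (5).

*Step 2: independent blocks.* Let $H(Y)=r\operatorname{dist}_F^2(P(Y),\mathcal S)$. For $k\ne j$, the $k$-th column $x$ of $G^{(j)}$ enters $H$ only through $z=\langle x,\sqrt r\,Y_j/m\rangle$. As a function of $z$, $H$ is convex. Its derivative is $2$-Lipschitz and equals $2(z-z')$, where $z'$ is an entry of a point of $\sqrt r\,\mathcal S$, so that $|z'|\le\Lambda$. Thus $\ell=H-\min_zH$ satisfies $\ell(0)\le\Lambda^2$ and $(\ell')^2\le4\ell$. It is therefore admissible for fixed $\Lambda$.

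Take an entrywise $\delta$-net of $\mathcal Y$ with at most $(C/\delta)^N$ points. Restricting to it changes $\mathbb E\min H$ by $O(\delta r^2)$. By Lemma 3(b), replacing the $r(r-1)$ random columns one at a time changes the expected soft minimum by $o(r^2)$. Now let $\beta\to\infty$ and then $\delta\to0$. Since $r^{-2}\min H$ is bounded in $L^2$, (5) gives
$$\mathbb E\min_{\mathcal Y}H\le(\varepsilon^4+o(1))r^2$$
for independent blocks.

*Step 3: true blocks.* Let $Y$ now range over all arrays with entries in $[a_0,a_1]$, and set
$$T=\min_{Y,\,S\in\mathcal S}\Big\{m\sum_j|P(Y)_j-S_j|+\varepsilon\|Y\|_F^2\Big\}.$$
By Step 2, $\mathbb ET\le N(\varepsilon^2+\varepsilon\|\varphi\|^2+o(1))$ for independent blocks. By the minimax theorem, $-T$ is the value in Lemma 4 for
$$\mathcal K=\{K:|K_j|\le1\},\quad\ell(z)=\max_{a_0\le y\le a_1}(yz-\varepsilon y^2),\quad H_0(K)=m\max_{S\in\mathcal S}\langle K,\mu_n\bar yI-S\rangle.$$
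Hence whp $T\le N(2\varepsilon^2+\varepsilon\|\varphi\|^2)$ for the true blocks. A minimizer has $\|Y\|_F^2\le N(\|\varphi\|^2+2\varepsilon)$. It also has $|P(Y)_j-S_j|\le\sqrt\varepsilon$ outside a set $J$ of at most $C\Lambda^{-4}r$ columns.

*Step 4: the exceptional columns.* Let $\hat Z=Z-s\mathbf1\mathbf1^T$ and $\Xi=\bar y\,\xi^T\hat Z/m$. Latała's inequality [20] gives
$$\mathbb E\|\hat Z\|\le C\big(\sqrt{sn}+\sqrt{sr}+(snr)^{1/4}\big)\le C\sqrt r.$$
By convex concentration [18, Theorem 5.2.16], $\|\hat Z\|\le C\sqrt r$ whp. Given such a $Z$, the variable $u^T\Xi v$ has subgaussian norm at most $C/\sqrt r$ for all unit $u,v$. Nets and union bounds now show that whp $\|\Xi\|\le C$ and $\max|\Xi_{kj}|=o(1)$. They also show that every row and column of $\Xi$ has norm at most $1/\Lambda$ on every set of $C\Lambda^{-4}r$ coordinates. By Lemma 1 and $|\xi^T\mathbf1|\le C\sqrt{nr}$, whp all columns of $P(\bar yZ)-\Xi$ have norm $o(1)$.

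For $j\in J$, replace $Y_j$ by the constant $\bar y$ on $Z_j$. Set $S_{kj}=S_{jk}=\Xi_{kj}$ for $j\in J$ and $k\notin J$, and set $S=0$ on $J\times J$. The new $S$ satisfies (2.) of the statement. Since $\Lambda\sqrt{|J|/r}\le C/\Lambda$, all columns of $P(Y)-S$ now have norm at most $C/\Lambda$.

The diagonal of $P(Y)-S$ shows that the column sums of $Y$ are within $Cm/\Lambda$ of $m\bar y$. Adding a constant of size $O(1/\Lambda)$ on each $Z_j$ makes them exact, and changes $P(Y)_j$ by $O(1/\Lambda)$. Then
$$B^TY/m=P(Y)+\mu_n\bar y(\mathbf1\mathbf1^T-I).\tag{6}$$
Taking $\Lambda$ large finishes the proof. $\square$

## 4 The sparse side of the boundary

In this section $\alpha>1$.

### 4.1 An exact stress

Fix $0<b'<b$ and let $\varphi(z)=\min(\max(b',z),a_1)$. We have
$$\mathbb Eg\max(b',g)=\mathbb P(g>b')>\mathbb P(g>b)=\sqrt p\,\rho.$$
So $d=0$ for large $a_1$, and Proposition 2 gives a symmetric $S$.

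The image of the cube $[-1,1]^{Z_j}$ under $u\mapsto X^{(j)T}u/m$ has support function $\|X^{(j)}v\|_1/m$. By Lemma 1 it contains the ball of radius $c$. We can therefore change the entries of $Y$ on $Z$ by at most $\eta/c$ so that $P(Y)=S$ exactly. The diagonal of this equation keeps the column sums equal to $m\bar y$, so (6) still holds.

For small $\eta$, after rescaling $S$, we have whp a stress with
$$Y\ge b'-C\eta>0\ \text{ on }Z,\qquad\|Y\|_F^2\le N(\rho^2+C\eta),\tag{7}$$
$$M:=\frac{B^TY}{m\mu_n\bar y}=\mathbf1\mathbf1^T-I+S,\qquad S_{jj}=0,\quad\|S\|=O(1),\quad\max|S_{kj}|=o(1).\tag{8}$$

*Proof of Theorem 2(b).* The lower bound follows from (7).

For the upper bound, fix $b_1>b$. Put $y_0=\max(b,-g)$ and
$$\lambda=1-\frac{\mathbb P(g>b)}{\rho^2}=\frac{b\,\mathbb E(b+g)_+}{\rho^2}\in(0,1),\qquad\ell(z)=\max_{y\ge b_1}\Big(-yz-\frac\lambda2y^2\Big).$$
The function $w(g)=(1-\lambda)y_0$ satisfies $\mathbb Ew(g)^2=p$ and $g+w(g)=(b+g)_+-\lambda y_0$. Hence
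$$\mathbb E\,\ell(g+w(g))\le-b_1\mathbb E(b+g)_++\lambda\rho^2/2<-\lambda\rho^2/2.$$
The strict inequality persists if we shrink $w$ slightly and replace $\ell$ by $\max(\ell,-L)$ for a large $L$. Proposition 1, applied to $\max(\ell,-L)+L$, then gives whp a skew-symmetric $K$ with
$$\sum_Z\ell((BK)_{ij})<-\lambda\rho^2|Z|/2.$$
By (1), a stress with $Y\ge b_1$ on $Z$ and $\|Y\|_F^2\le\rho^2|Z|$ would give the reverse inequality. So $\omega(B)<b_1/\rho$ whp. $\square$

### 4.2 Local uniqueness

Since $B$ has rank $r$, every nonnegative factor of $A$ has the form $BQ$ with $QQ^T=D^2$ [1, Lemma 1]. The columns of $Q$ lie in the cone $\mathcal C=\{x:Bx\ge0\}$. As $M$ has zero diagonal,
$$\sum_lQ_l^TMQ_l=\operatorname{trace}(MD^2)=0.\tag{9}$$

Let $x=e_j+w\in\mathcal C$ with $w_j=0$. On $Z_j$, the vector $Bw=Bx$ is nonnegative and equals $X^{(j)}(w-(\mathbf1^Tw)e_j)$. By (7) and Lemma 1,
$$w^TMe_j=\frac{\langle Bw,Y_j\rangle}{m\mu_n\bar y}\ge c|w|.$$
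Since $M\succeq-CI$, it follows that
$$x^TMx\ge2c|w|-C|w|^2.\tag{10}$$
If $Q$ is square and close to $D$, then (9) and (10) force $Q=D$. So $BD$ is isolated. It is not transversal because $M\neq0$. This proves the first assertion of Theorem 1(b).

### 4.3 Global uniqueness

The next lemma describes the linear forms that are almost never negative.

**Lemma 5.** *Assume (T). Let $v_n$ be deterministic unit vectors, let $t_n\in\mathbb R$, and let $\chi$ have independent coordinates distributed as $X_{11}$. Suppose that $\mathbb P(\langle\chi,v_n\rangle+t_n<0)\to0$. Then one of the following holds along a subsequence:*

- *$t_n\to+\infty$;*
- *$t_n\to t\in\mathbb R$, and the $v_n$, sorted by decreasing modulus, converge in $\ell_2$ to a unit vector $a$ with $t\ge\mu\|a\|_1$.*

*Proof.* By Chebyshev's inequality, $t_n$ is bounded below. Suppose that $t_n\to t\in\mathbb R$, and pass to a subsequence along which the sorted vectors converge coordinatewise to $a$. Apply Lindeberg's central limit theorem to the small coordinates. It shows that $\langle\chi,v_n\rangle$ converges in law to
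$$\sum_la_l\chi'_l+\sqrt{1-|a|^2}\,g,$$
where all the variables are independent and $\chi'_l+\mu$ has law $\nu$. This limit is at least $-t$ almost surely. Hence $|a|=1$, and the convergence holds in $\ell_2$.

By (T), each $a_l\chi'_l$ is below $-\mu|a_l|+\varepsilon$ with positive probability, for every $\varepsilon>0$. The centered tail $\sum_{l>k}a_l\chi'_l$ is nonpositive with positive probability. Thus $t\ge\mu\sum_{l\le k}|a_l|$ for every $k$. $\square$

*End of the proof of Theorem 1(b).* By (9), it suffices to show that whp $x^TMx>0$ for every $x\in\mathcal C$ outside the rays $\mathbb R_+e_j$.

For $k\ge r$ independent rows, the Vapnik–Chervonenkis bound [18, Theorem 8.3.23] and the bounded differences inequality give the following. With probability at least $1-e^{-r}$, every open half-space containing none of the rows has probability at most $C\sqrt{r/k}$.

We apply this to all rows of $X$. For each $j$, we also apply it to the rows indexed by
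$$I_j=\{i:B_{ij}\ge2\mu_n-h_n\},$$
with column $j$ deleted. By (T), whp $\min_j|I_j|/r\to\infty$.

Suppose that the claim fails on these events and those of Section 4.1 for infinitely many $n$. For each such $n$, fix a realization and a unit vector $x\in\mathcal C$, outside the rays, with $x^TMx\le0$. By (8), $t_n=\mu_n\mathbf1^Tx$ is bounded. Since $Xx+t_n\mathbf1\ge0$, the second alternative of Lemma 5 holds.

Convergence in $\ell_2$ and the two bounds on $S$ give $x^TSx\to0$. Therefore
$$0\ge\lim x^TMx=(t/\mu)^2-1\ge\|a\|_1^2-1\ge0.$$
It follows that $a=\pm e_1$ and $\mathbf1^Tx\to1$. After rescaling, $x=\pm e_j+w$ with $w_j=0$ and $|w|\to0$. The plus sign contradicts (10).

So let $x=-e_j+w$. Then $\mathbf1^Tw\to2$, and hence $|w|\ge r^{-1/2}$. Put $v=w/|w|$ and $u=(\mathbf1^Tw-2)/|w|$. For $i\in I_j$, the inequality $(Bx)_i\ge0$ gives
$$(Xv)_i+\mu_nu+h_n/|w|\ge0,$$
and $h_n/|w|\to0$. Apply Lemma 5 again. Either $u\to\infty$, or $\liminf u\ge1$ and the sorted $v$ converge in $\ell_2$. In the second case $\langle S_j,v\rangle\to0$. In both cases, for large $n$,
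$$x^TMx=(1+u|w|)^2-1-|w|^2-2\langle S_j,w\rangle+w^TSw\ge|w|\big(2u-2\langle S_j,v\rangle-C|w|\big)>0.$$
This is a contradiction. $\square$

## 5 The dense side of the boundary

In this section $\alpha<1$. An approximate flex may violate $o(r^2)$ inequalities, and all of them must be repaired. By skew-symmetry, a correction to one column disturbs the others. We move the violations into smaller and smaller sets of unused columns until they disappear.

### 5.1 One correction step

Let $\varepsilon_n=\max(4/\log(1/s),\,r^{-1/4})$, which tends to zero. Call a set $J$ of columns *regular* if:

- $|Z_j|\le2m$ for all $j\in J$;
- every row of $Z$ has at most $\varepsilon_n|J|$ ones in $J$;
- the conclusion of Lemma 2 holds for the columns $J$ of $X$ and, for each $k\in J$, for the submatrix with rows $Z_k$ and columns $J\setminus\{k\}$.

Regularity depends only on the columns in $J$. A fixed set with $|J|\ge\sqrt r$ is regular with probability at least $1-Cre^{-c\sqrt r}$. For the second item, the failure probability is at most $n2^{|J|}s^{\varepsilon_n|J|}\le sn\,e^{-|J|}$.

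**Lemma 6.** *Let $J$ and $R$ be disjoint sets of columns, with $q=|R|\le|J|$. Condition on the columns outside $R$, and suppose that $J$ is regular. Let $U$ be a fixed matrix supported on $Z$ within the columns $J$, and put $\mathcal E=|J|\,\|U\|_F^2$.*

*For every $L\ge1$ one can construct, from $U$ and the columns $J\cup R$, a skew-symmetric $\Delta$, a vector $\theta\ge0$, and matrices $U',U''$ such that*
$$(B\Delta)_{ij}\ge U_{ij}-\theta_j-U'_{ij}-U''_{ij}\quad\text{on }Z.$$
*Here $U'$ and $U''$ are supported on $Z$ within the columns $R$ and $J$, respectively. With $\mathbb E'$ denoting expectation restricted to the event that $R$ is regular,*
$$\mathbb E'\|\Delta\|_F\le C\sqrt{\mathcal E}/q,\qquad\mathbb E'\|\theta\|_1\le CL^2\sqrt{\mathcal E/q},$$
$$\mathbb E'\big(q\|U'\|_F^2+r\|U''\|_F^2\big)\le C\big(\varepsilon_n+(r/q)^2e^{-cL}\big)\mathcal E.$$

The proof is in Appendix C.

### 5.2 An exact flex

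*Proof of Theorem 2(a).* Fix $0<\kappa'<\kappa$, and take $\delta>0$ so small that $\mathbb E(\kappa'-g)_+^2<(1-\delta)p$. Let $J_0$ be the first $\lfloor(1-\delta)r\rfloor$ columns.

Apply Proposition 1 to these columns, with $w(z)=(\kappa'-z)_+$ and $\ell=w^2$. We obtain a matrix $K$, determined by these columns and supported on $J_0\times J_0$, with $\|K\|_F^2\le r$. Let $U''_0$ be the restriction of $(\kappa'-BK)_+$ to $Z$ within $J_0$. Whp $\|U''_0\|_F=o(r)$.

Set $U'_0=0$. Set $\theta_j=0$ on $J_0$ and $\theta_j=\kappa'$ elsewhere. Then, for $t=0$,
$$(BK)_{ij}\ge\kappa'-\theta_j-(U'_t)_{ij}-(U''_t)_{ij}\quad\text{on }Z.\tag{11}$$

Choose disjoint sets $R_t$ outside $J_0$ of sizes $q_t=\lfloor\delta2^{-t}r\rfloor$, for $1\le t\le T=\lfloor\frac13\log_2r\rfloor$. Put $J_t=J_{t-1}\cup R_t$. Whp all these sets are regular. We stop the process if one is not, and count all later quantities as zero.

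In round $t$, apply Lemma 6 with $R=R_t$ and $L=L_0t$ to $(J_{t-1},U''_{t-1})$ and, if $t>1$, to $(R_{t-1},U'_{t-1})$. Add the resulting matrices $\Delta$ to $K$ and the resulting vectors to $\theta$. Let $U'_t$ and $U''_t$ be the sums of the new residuals of each kind. This preserves (11).

Put $\mathcal E_t=q_t\|U'_t\|_F^2+r\|U''_t\|_F^2$, so that $\mathcal E_0=o(r^3)$. If $L_0=L_0(\delta)$ and $n$ are large, then
$$\mathbb E(\mathcal E_t\mid\text{columns }J_{t-1})\le C\big(\varepsilon_n+\delta^{-2}4^te^{-cL_0t}\big)\mathcal E_{t-1}\le2^{-12}\mathcal E_{t-1}.$$
Given the columns $J_0$, the expectation of $\mathcal E_T$ is thus $O(r^{-4}\mathcal E_0)=o(1)$. The other two bounds of Lemma 6 sum over $t$ to $O(\sqrt{\mathcal E_0}/r)=o(\sqrt r)$ and $O(\sqrt{\mathcal E_0/r})=o(r)$. By Markov's inequality, whp we end with
$$(BK)_{ij}\ge\kappa'-\theta_j-o(1)\ \text{ on }Z,\qquad\|K\|_F\le(1+o(1))\sqrt r,\qquad\|\theta\|_1\le C\delta r.$$

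It remains to remove $\theta$. The expected number of $(i,j)\in Z$ with $(B\mathbf1)_i<\mu r/2$ is at most $snr\,e^{-cr}$, so whp there are none. Then the matrix
$$K'=\frac2{\mu r}(\mathbf1\theta^T-\theta\mathbf1^T)$$
satisfies $(BK')_{ij}\ge\theta_j-C\delta$ on $Z$ and $\|K'\|_F\le C\delta\sqrt r$. Using $K+K'$, we get whp
$$\gamma(B)\ge\frac{\kappa'-C\delta}{1+C\delta}.$$
Letting $\delta\to0$ and $\kappa'\to\kappa$ gives the lower bound.

For the upper bound, apply Proposition 2 with $\varphi(z)=\min(\max(\kappa+z,a_0),a_1)$ and $\eta<a_0$. If $K$ attains $\gamma(B)$, then
$$\gamma(B)\,N\bar y\le\langle Y,BK\rangle=\langle B^TY,K\rangle\le N(d+\eta).$$
As $a_0\to0$ and $a_1\to\infty$, we have $\bar y\to\mathbb E(\kappa+g)_+$ and
$$d\to\mathbb E(\kappa+g)_+^2-\mathbb Eg(\kappa+g)_+=\kappa\,\mathbb E(\kappa+g)_+.$$
Hence $\gamma(B)\to\kappa$. Undoing the rescaling gives the factor $\tau$. $\square$

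*Proof of Theorem 1(a).* Whp some skew-symmetric $K$ has $BK>0$ on $Z$. By (1) every stress vanishes, so $BD$ is transversal. The matrix $Q_t=\exp(tD^{-1}KD^{-1})$ is orthogonal, and
$$BDQ_t=BD+tBKD^{-1}+O(t^2)$$
is entrywise positive for small $t>0$. The same then holds for every orthogonal matrix near $Q_t$. $\square$

## 6 Comparisons

**Earlier criteria.** The sufficiently scattered condition [2] amounts to using (9) with the fixed matrix $\mathbf1\mathbf1^T-I$. The certificate (8) adds a symmetric matrix $S$ adapted to $B$, and plays the role of the stress matrix suggested in [6]. Under (T), Theorem 1 proves asymptotically the uniqueness that the rule of $r-1$ zeros per column [4] predicts, without passing through the sufficiently scattered condition. It also shows that a random factor needs about $r^2$ zeros to be rigid, twice the necessary number found in [6].

**The experiments.** In [1, Table 2], with $n=200$ and linear column norms, the lowest success rates for $r=8,10,12$ occur at $s=4\%,7\%,7\%$, on a grid of step $3\%$. The boundary $s=r/n$ gives $4\%,5\%,6\%$. For larger ranks, or for equal column norms, the observed hard region lies at larger $s$. At $r=20$ with linear column norms, for example, it is near $20\%$ rather than $10\%$. Our limit theorems do not account for this shift.

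## 7 Conclusions

For low-rank random factors, the solution set of the CPF problem has a sharp rank-sparsity boundary at $sn=r$. At this boundary transversality is lost and both margins vanish. Under (T), a full-dimensional family of strict factorizations collapses there to a single one, and extra columns create no further solutions.

These results concern geometry and conditioning, and do not bound the running time of a particular algorithm. We have also not determined the boundary when $r/n$ tends to a positive constant. Nor have we decided global uniqueness near the boundary for uniform entries when $r$ is of order $n^{2/3}$ or larger, where (T) can fail.

## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The bound on $|Z_j|$ is Chernoff's inequality. Given $Z_j$, the entries of $X^{(j)}$ outside column $j$ are independent, centered and bounded. Those of $X^{(j)}-\tilde X^{(j)}$ equal $\mathbb E(Z_{ik}V_{ik})-Z_{ik}V_{ik}$ and have subgaussian norm $O(1/\sqrt{\log(1/s)})$. Both norm bounds follow from (2) with $t=\sqrt r$.

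We use Tikhomirov's theorem [19]. Let $G$ be a $k\times l$ matrix with i.i.d. entries, where $k\ge\lambda l$ with $\lambda>1$, and $\sup_t\mathbb P(|G_{11}-t|\le\frac12)\le1-\beta$. Then for large $k$ and every deterministic $G_0$,
$$\mathbb P\big(\sigma_{\min}(G+G_0)\le c\sqrt k\big)\le e^{-ck},$$
where $c>0$ depends only on $\lambda$ and $\beta$. Our rescaled entries satisfy the hypothesis because they are bounded and their variance tends to one. In particular, $B$ has rank $r$ whp, also before any rows are appended.

Now let $\alpha>1$, and fix $I\subset Z_j$ of size $\lfloor(1-\delta)|Z_j|\rfloor\ge(1+\alpha)r/2$. Let $X_I$ consist of these rows. Apply the theorem to $X_I$ with column $j$ replaced by a fresh column plus $r\mathbf1$.

For $v\in\mathbb R^r$, let $v'$ be $v$ without coordinate $j$, and put $t=-\mu_nv_j$. Testing the modified matrix on $(v',t/r)$ gives
$$|X_Iv|\ge c\sqrt r\,|v'|-C|t|/\sqrt r.$$
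The norm bound gives $|X_Iv|\ge\sqrt r\,|t|-C\sqrt r\,|v'|$. Together these imply $|X_Iv|\ge c\sqrt r\,|v|$.

The failure probability in the theorem is $e^{-cr}$ with $c$ independent of $\delta$. For small $\delta$, a union bound therefore covers all $I$ and $j$. Take $I$ to index the entries of $X^{(j)}v$ of smallest modulus. Each of the remaining entries, of which there are at least $\delta|Z_j|$, then has modulus at least $c|v|$. $\square$

*Proof of Lemma 2.* By (2) and a union bound, with the stated probability every set of $q$ rows has squared spectral norm at most $C(l+q\log(ek/q))$. Normalize $\|U\|_F=1$. Let $\Sigma$ be the sum in the lemma and $q$ its number of terms. Then
$$L^2q\le\Sigma\le Cl+Cq\log(ek/q).$$
If $\Sigma>2Cl$, then $\Sigma\le2Cq\log(ek/q)$. This gives $q\le eke^{-L^2/(2C)}$, and so $\Sigma\le C'\sqrt{qk}\le C''ke^{-L^2/(4C)}$. $\square$

## Appendix B. Proofs of Lemmas 3 and 4

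An admissible $\ell$ satisfies
$$\ell(z)\le C(1+z^2),\qquad|\ell(z)-\ell(z')|\le C(1+|z|+|z'|)\,|z-z'|,\tag{12}$$
and $e^{-\beta\ell}$ is Lipschitz with a constant depending only on $\beta$ and $C$. By Jensen's inequality, the function (3) satisfies
$$0\le f(x)\le\sum_\theta\pi_\theta\,\ell_\theta(\langle x,w_\theta\rangle).\tag{13}$$

*Proof of Lemma 3.* Put $f_\epsilon=-\beta^{-1}\log(\epsilon+e^{-\beta f})$. Separating the cases $e^{-\beta f}\ge\sqrt\epsilon$ and $e^{-\beta f}<\sqrt\epsilon$, and using (13), we get
$$0\le f-f_\epsilon\le\frac{\sqrt\epsilon}\beta+\sum_\theta\pi_\theta\Big(\ell_\theta(\langle x,w_\theta\rangle)-\frac{\log(1/\epsilon)}{2\beta}\Big)_+.$$
The mean of the right side tends to zero, uniformly in $f$, as $n\to\infty$ and then $\epsilon\to0$. For the product laws this follows from subgaussian tails, and for the empirical laws from Lemma 2. It thus suffices to treat the bounded function $f_\epsilon$, for which omitting $o(n)$ rows is harmless.

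(a) We use symmetrization and the contraction principle [21, Theorem 4.12]. One contraction removes the Lipschitz map $u\mapsto\log(\epsilon+u)$. The supremum over $\pi$ is then attained at point masses. A second contraction removes $e^{-\beta\ell}$ and leaves the affine functions $\langle x,w\rangle+t$. The expected uniform deviation is therefore at most $C_{\beta,\epsilon}\sqrt{r/n}$, which tends to zero.

(b) Smooth each $e^{-\beta\ell_\theta}$ by convolution, with uniform error $\epsilon^2$. This changes $f_\epsilon$ by $O(\epsilon)$. The third derivative of the smoothed function in $x_i$ is at most $C_{\beta,\epsilon}\sum_\theta\pi_\theta|w_{\theta,i}|^3$. Replace the coordinates of $x$ one at a time and use Taylor's formula. Since the first two moments agree, the total error is at most $C_{\beta,\epsilon}\max_\theta\|w_\theta\|_\infty$. $\square$

*Proof of Lemma 4.* If $\ell$ is Lipschitz, then $\max(\ell,-L)+L$ is admissible, and $0\le\max(\ell,-L)-\ell\le\ell^2/L$. This truncation costs $O(r^2/L)$, whp for the true blocks and in expectation for the independent ones. So we may assume that $\ell$ is admissible.

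By (12) and Lemma 1, replacing $X^{(j)}$ by $\tilde X^{(j)}$ costs $o(r^2)$ whp. Take a $\delta$-net of $\mathcal K$ for the metric $\max_j|K_j-K'_j|$, with at most $(C/\delta)^{r^2}$ points. Let $F$ be the soft minimum over this net. Then
$$|F-\mathrm{val}|\le\big(C\delta+\beta^{-1}\log(C/\delta)\big)r^2,$$
again whp and in expectation, respectively. It suffices to compare $F$ in the two models for fixed $\delta$ and $\beta$.

Given $\xi$, $F$ is a function of the independent sets $Z_1,\dots,Z_r$. The contribution of block $j$ lies between $0$ and $C(|Z_j|+\|\tilde X^{(j)}\|^2)$, which has second moment $O(r^2)$. The Efron–Stein inequality gives $\mathbb E\operatorname{Var}(F\mid\xi)=O(r^3)$. Hence whp $F$ is within $o(r^2)$ of its expectation given $\xi$ and the sizes $|Z_j|$.

Under this conditioning, each $Z_j$ is drawn sequentially without replacement. Replace the drawn rows by fresh independent rows, starting with the last draw in each block. At each step, given all the other current rows, the row being replaced is uniform over all but $o(n)$ rows of $\xi$. The constant coordinate supplies the shift $t_\theta=-\mu_nK_{jj}$. By Lemma 3(a), which is uniform in $\pi$, each of the $O(r^2)$ replacements changes the conditional expectation by $o(1)$.

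Finally, add or delete $o(r^2)$ independent rows so that every block has $m$ rows. By (13), each such change alters the expectation by $O(1)$. $\square$

## Appendix C. Proof of Lemma 6

Let $\sigma^2=\operatorname{Var}B_{11}$, which tends to one. Let $X_R$ be $X$ with the columns outside $R$ set to zero. Define
$$F=\frac{X_R^TU}{\sigma^2q},\qquad v=F\mathbf1,\qquad F'=\frac{\mathbf1_Rv^T-v\mathbf1_R^T}q,\qquad\Delta=F-F^T+F'.$$
Then $F$ is supported on $R\times J$ and $F'$ on $R\times R$. Since $J$ is regular, $|U\mathbf1|^2\le\varepsilon_n\mathcal E$. Hence
$$\mathbb E\|F\|_F^2\le\frac{C\|U\|_F^2}q,\qquad\mathbb E\|F'\|_F^2\le\frac{4\,\mathbb E|v|^2}q\le\frac{C\varepsilon_n\mathcal E}{q^2}.\tag{14}$$
This proves the bound on $\Delta$. Now write
$$B\Delta-U=\mu_n\mathbf1\mathbf1^T\Delta+(XF-U)-XF^T+XF'.$$
For each of the four terms we choose a threshold in every column and add it to $\theta$. On $Z$, the amount by which the modulus of the term exceeds its threshold goes into $U'$ or $U''$.

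*First term.* We have $\mathbf1^T\Delta=\mathbf1^TF-(\mathbf1^TF\mathbf1)\mathbf1_R^T/q$. The thresholds $\mu_n|(\Delta^T\mathbf1)_j|$ leave no excess. Their expected sum is at most $C\sum_j|U_j|/\sqrt q\le C\sqrt{\mathcal E/q}$.

*Second term.* For $j\in J$, the entry $(XF-U)_{ij}$ is the average over $k\in R$ of the independent centered variables $\sigma^{-2}X_{ik}\langle X_k,U_j\rangle-U_{ij}$. By Bernstein's inequality, its subexponential norm is at most $C|U_j|/\sqrt q$.

Use the threshold $L|U_j|/\sqrt q$. These thresholds sum to at most $L\sqrt{\mathcal E/q}$. The excess $U''$ satisfies $\mathbb E\|U''\|_F^2\le C(r/q)e^{-cL}\|U\|_F^2$. Since $q\le|J|$,
$$r\,\mathbb E\|U''\|_F^2\le C(r/q)^2e^{-cL}\mathcal E.$$

*Third term.* Let $x_i$ be row $i$ of $X$. The vector $Ux_i$ depends only on $U$ and the columns $J$. For $k\in R$,
$$(XF^T)_{ik}=\frac{\langle X_k,Ux_i\rangle}{\sigma^2q}.$$
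The event $(i,k)\in Z$ has probability $s$ and fixes only one bounded coordinate of $X_k$. Given this event, the entry has subgaussian norm at most $C|Ux_i|/q$.

Use the threshold $L^2\|U\|_F/q$. These thresholds sum to $L^2\|U\|_F\le L^2\sqrt{\mathcal E/q}$. The rows with $|Ux_i|\le L\|U\|_F$ contribute at most $C(r/q)e^{-cL^2}\|U\|_F^2$ to the expected squared excess. By Lemma 2, the other rows contribute at most
$$\frac{Cs}q\big(|J|+ne^{-cL^2}\big)\|U\|_F^2.$$
Since $s\le\varepsilon_n$, the total multiplied by $q$ is at most $C(\varepsilon_n+(r/q)e^{-cL^2})\mathcal E$.

*Fourth term.* For $k\in R$, use the threshold $L|F'_k|$. By (14), these have expected sum at most $CL\sqrt{\mathcal E/q}$. The vector $F'_k$ is supported on $R\setminus\{k\}$. So if $R$ is regular, the squared excess in column $k$ is at most $C(q+re^{-cL^2})|F'_k|^2$. By (14), the expected total multiplied by $q$ is at most $C\varepsilon_n(1+(r/q)e^{-cL^2})\mathcal E$.

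Taking $U'$ to be the sum of the last two excesses completes the proof. $\square$

## References

1. Z. Zhang, B. Li, Exterior point method for completely positive factorization, arXiv:2102.08048.
2. K. Huang, N. D. Sidiropoulos, A. Swami, Non-negative matrix factorization revisited: uniqueness and algorithm for symmetric decomposition, IEEE Trans. Signal Process. 62 (2014).
3. P. Groetzner, M. Dür, A factorization method for completely positive matrices, Linear Algebra Appl. 591 (2020).
4. X. Fu, K. Huang, N. D. Sidiropoulos, W.-K. Ma, Nonnegative matrix factorization for signal and data analytics, arXiv:1803.01257.
5. N. Gillis, R. Luce, Checking the sufficiently scattered condition using a global non-convex optimization software, arXiv:2402.06019.
6. R. Krone, K. Kubjas, Uniqueness of nonnegative matrix factorizations by rigidity theory, arXiv:1902.02868.
7. N. Shaked-Monderer, On the number of CP factorizations of a completely positive matrix, arXiv:2009.12290.
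8. V. Elser, Matrix product constraints by projection methods, arXiv:1601.01003.
9. J. G. Wendel, A problem in geometric probability, Math. Scand. 11 (1962).
10. T. M. Cover, Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, IEEE Trans. Electron. Comput. 14 (1965).
11. E. Gardner, The space of interactions in neural network models, J. Phys. A 21 (1988).
12. E. Gardner, H. Gutfreund, I. Yekutieli, The phase space of interactions in neural networks with definite symmetry, J. Phys. A 22 (1989).
13. M. Stojnic, Another look at the Gardner problem, arXiv:1306.3979.
14. Y. Gordon, Some inequalities for Gaussian processes and applications, Israel J. Math. 50 (1985).
15. D. Akhtiamov, D. Bosch, R. Ghane, N. K. Varma, B. Hassibi, A novel Gaussian min-max theorem and its applications, arXiv:2402.07356.
16. A. Montanari, B. Saeed, Universality of empirical risk minimization, arXiv:2202.08832.
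17. J. H. Kim, J. R. Roche, Covering cubes by random half cubes, with applications to binary neural networks, J. Comput. System Sci. 56 (1998).
18. R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.
19. K. Tikhomirov, The smallest singular value of random rectangular matrices with no moment assumptions on entries, arXiv:1409.7975.
20. R. Latała, Some estimates of norms of random matrices, Proc. Amer. Math. Soc. 133 (2005).
21. M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, 1991.
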